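# Minimax dynamic regret for time-varying ARIMA prediction at the invertibility boundary

Claude

*Autonomous unpublished manuscript*

**Abstract— We determine, up to logarithmic factors, the minimax dynamic regret of squared-loss prediction against time-varying ARIMA$(p,d,q)$ models. It depends on the horizon $T$, the total variation $V$ of the coefficients, and the distance of the moving average roots from the unit circle. The familiar rate $T^{1/3}V^{2/3}$ fails when the roots may reach the circle. Autoregressive drift then costs $T^{(2q+1)/(2q+3)}V^{2/(2q+3)}$, and moving average drift costs $T^{q/(q+1)}V^{1/(q+1)}$. We obtain the whole transition between these regimes, and its continuation to noninvertible models. One algorithm attains all the rates on every sequence with bounded $d$th differences, without knowing the variation or the roots. The lower bounds already hold for correctly specified Gaussian models.**

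## I. Introduction

An autoregressive integrated moving average (ARIMA) model forecasts from past observations and from its own past errors [1]. When its coefficients drift, a learner has to track them from a single stream of data. The basic question is how much prediction loss a given amount of drift must cause.

Ding, Yuan, and Jovanović [2] studied this question through dynamic regret and proved a bound of order $\sqrt{TV}$ for a discounted online Newton method. Two features of their result leave the question open. First, their $V$ is the path length of the per-round minimizers of a surrogate loss, and it can be of order $T$ even when the true model is constant. Second, their moving average (MA) coefficients must satisfy $\sum_j|\beta_t^j|\le1-\xi$ with $\xi>0$, and the bound diverges as $\xi\to0$. This limit matters in practice. Differencing a stationary series creates an MA unit root, and exponential smoothing with a small gain has a root close to one.

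**Our contribution:** We find the minimax dynamic regret, up to logarithmic factors, in terms of the variation of the ARIMA coefficients themselves. The result covers all fixed orders, separate budgets for autoregressive (AR) and MA drift, and margins $\xi$ that are positive, zero, or negative. Near $\xi=0$ the exponent of $T$ depends on the MA order, and AR drift is polynomially more expensive than MA drift. Even for the coefficient class of [2], no $\sqrt{TV}$ bound in the coefficient variation holds uniformly in $\xi$: the correct rate is $T^{3/5}V^{2/5}$. The main step is to construct one quadratic form of small trace that controls how the inverse MA filter amplifies every drift of bounded variation.

**Related work:** The online methods in [2]–[4] replace the MA part by an autoregression with about $(q/\xi)\log T$ lags. For exp-concave losses in a fixed dimension, the optimal dynamic regret is $\widetilde\Theta(T^{1/3}V^{2/3})$ [5], [6], and its dependence on the dimension was recently settled in [7]. These results can be applied to the long autoregression, but they give no bound for ARIMA at $\xi=0$, where the truncation fails. Minimax rates for time-varying pure autoregressions with a stability margin are given in [8], [9]. Work on marginally stable linear systems [10]–[12] treats time-invariant comparators and restricts the memory or the spectrum of the predictor.

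Both of our boundary exponents have relatives elsewhere. The AR rate equals the rate for forecasting a trend whose $q$th difference has variation $V$ [13]. The power $1/(q+1)$ occurs in the freezing method for slowly varying linear systems [14]. We use neither result. We do borrow specialist aggregation [15], the determinant bound for clipped kernel ridge regression [16], Maurey's sampling argument [17], and Assouad's method [18]. Unbiased random comparators with few switches have also been used for convex losses; see the account in [7, Sec. 2].

**Paper outline:** Section II sets up the problem, and Section III states the algorithm and the two theorems. Sections IV and V prove the upper and lower bounds. Section VI lists what remains open, and the Appendix proves the auxiliary lemmas.

## II. Online ARIMA Prediction

We introduce the models in Section II-A and the regret in Section II-B.

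### A. ARIMA Model

Fix $p,d\ge0$ and $q\ge1$, and let $Y_t=\nabla^dX_t$ be the $d$th difference of the observed series. A time-varying ARIMA$(p,d,q)$ model is the relation

$$Y_t=\sum_{i=1}^p\alpha_t^iY_{t-i}+\sum_{j=1}^q\beta_t^j\epsilon_{t-j}+\epsilon_t,\qquad t=1,\dots,T.\tag{1}$$

Its MA polynomial at time $t$ is $b_t(z)=1+\sum_j\beta_t^jz^j$. The reciprocals of the zeros of $b_t$ are its *inverse roots*.

For $1\le k\le q$ and $-1\le\xi\le1/2$, let $\mathcal B_k(\xi)$ be the set of real polynomials of degree at most $q$ that are products of $k$ complex polynomials $f$ with

$$f(0)=1,\qquad |f(z)-1|\le1-\xi\quad\text{for }|z|\le1.\tag{2}$$

This definition covers three standard cases.

- (a) If all inverse roots have modulus at most $1-\xi$, the polynomial is in $\mathcal B_q(\xi)$.
- (b) If $\sum_j|\beta^j|\le1-\xi$, as in [2], it is in $\mathcal B_1(\xi)$.
- (c) A seasonal product $(1-az)(1-a'z^{12})$ with $|a|,|a'|\le1-\xi$ is in $\mathcal B_2(\xi)$.

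Thus $\xi=0$ allows unit roots of multiplicity $k$, and $\xi<0$ allows noninvertible models.

### B. Online ARIMA Prediction

The learner knows the observations before time $1$. In round $t$ it announces $\hat X_t$ and then sees $X_t$. Since $X_t-Y_t$ is a function of the past, this is the same as announcing $\hat Y_t=\hat X_t-(X_t-Y_t)$.

A *comparator* consists of a path $(\alpha_t,\beta_t)_{t=1}^T$ and arbitrary initial noises $\epsilon_{1-q},\dots,\epsilon_0$. For any data, (1) determines $\epsilon_1,\dots,\epsilon_T$, and these are the comparator's one-step prediction errors. The dynamic regret is

$$\mathcal R_T=\sum_{t=1}^T(Y_t-\hat Y_t)^2-\sum_{t=1}^T\epsilon_t^2.\tag{3}$$

The comparator may be chosen in hindsight. If it generated the data, (3) is the excess loss over a forecaster that knows all coefficients and all past noises.

## III. Main Results

Section III-A describes the algorithm, and Section III-B gives matching regret bounds. We fix $A\ge2$ and take $T\ge2$. Positive constants $c,C,C_0,C_1$ depend only on $(p,q,A)$, and $c,C$ may change from line to line.

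### A. Aggregated Recursive Filters

We aggregate a finite family of experts. Each one runs a frozen ARMA filter, corrects it for two coefficient jumps, and predicts the remaining error by kernel ridge regression.

Let $\eta=T^{-q-3}$ and $\mathcal G=\eta\mathbb Z\cap[-T,T]$. An expert is specified by:

- an interval of $n$ rounds on which it is active, relabeled $1,\dots,n$;
- coefficients $\bar\alpha\in\mathcal G^p$, $\bar\beta\in\mathcal G^q$, and a vector $\bar w\in\mathcal G^n$ that vanishes after its first $q$ entries;
- jump sizes $\delta_\alpha,\delta_\beta\in\mathcal G$, lags $1\le i\le p$ and $1\le j\le q$, and times $1\le\sigma,\tau\le n$;
- numbers $h,\rho$ such that $1/h$ and $1/(4\rho)$ lie in $\{1,\dots,T\}$.

All AR terms are omitted if $p=0$. The number $N$ of experts is at most $T^C$.

Let $L$ be the shift on $\mathbb R^n$, with $(Lx)_t=x_{t-1}$ and $x_0=0$. Let $P_\tau$ project onto the coordinates $t\ge\tau$. Put $Y=(Y_t)_{t=1}^n$, $Y^{(l)}=(Y_{t-l})_{t=1}^n$, and $G=\bar b(L)^{-1}$, where $\bar b(z)=1+\sum_l\bar\beta^lz^l$. The frozen and corrected residuals are

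$$r=G\Big(Y-\sum_l\bar\alpha^lY^{(l)}-\bar w\Big),\qquad \tilde r=r-\delta_\alpha GP_\sigma Y^{(i)}-\delta_\beta GP_\tau L^jr.\tag{4}$$

We next define the kernel. Let $\Lambda=1+\lceil\log_2n\rceil$. For each level $\ell=0,\dots,\Lambda-1$, cut $\{1,\dots,n\}$ into consecutive intervals of length $2^\ell$, the last possibly shorter. Let $\mathcal D$ be the collection of these dyadic intervals, each labeled by its level.

For $J\in\mathcal D$, take the columns of $G$ with index at most $\min J$ and the rows with index at least $\max J$, and set their entries outside $J$ to zero. Let $\Pi_J$ be the orthogonal projection onto the span of these vectors. With $\mu_J=\min(1,h|J|)$, define

$$M_0=\sum_{J\in\mathcal D}\mu_J\Pi_J,\qquad M=\frac1{(q+1)\Lambda}\sum_{l=0}^q(L^l)^\top M_0L^l.\tag{5}$$

Factor $\Sigma:=I+32\rho^2M$ as $F\,\mathrm{diag}(s_t)F^\top$, with $F$ unit lower triangular. The expert $E$ predicts

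$$\hat Y_t^E=\mathrm{clip}_{[-1,1]}\big(Y_t-(F^{-1}\tilde r)_t\big).\tag{6}$$

The term $Y_t$ cancels in (6), because $G$ and $F^{-1}$ are unit lower triangular and $i,j\ge1$. The prediction therefore uses only past observations.

**Algorithm 1** Aggregated Recursive Filters

1. **Input:** $(p,d,q)$ and $T$. Give every expert weight one.
2. **for** $t=1,\dots,T$ **do**
3. Let $\hat Y_t$ be the weighted mean of (6) over the active experts, and output the corresponding $\hat X_t$.
4. Observe $X_t$. Multiply the weight of each active expert $E$ by $\exp\big(\tfrac18[(Y_t-\hat Y_t)^2-(Y_t-\hat Y_t^E)^2]\big)$.
5. **end for**

The number of arithmetic operations is polynomial in $T$ for fixed $p$ and $q$.

### B. Dynamic Regret Bounds

**Assumption 1 (The data):** $|Y_t|\le1$ for $1-p\le t\le T$.

**Assumption 2 (The comparator):** (i) $|\alpha_t^i|\le A$ for all $i,t$; (ii) $b_t\in\mathcal B_k(\xi)$ for all $t$; (iii) $\sum_{t=2}^T\|\alpha_t-\alpha_{t-1}\|_1\le V_\alpha$ and $\sum_{t=2}^T\|\beta_t-\beta_{t-1}\|_1\le V_\beta$. If $p=0$, we set $V_\alpha=0$.

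There is no assumption on the noise. Condition (ii) concerns each time separately, so the time-varying recursion for $\epsilon_t$ may be unstable.

Write $\xi_-=\max(-\xi,0)$. For $\nu>0$, let

$$\phi_\nu(v)=\min\Big\{1,\ v^{2/(2\nu+3)},\ (v/\xi^\nu)^{2/3}\Big\},$$

where the last entry is omitted if $\xi\le0$. Define

$$\Psi=1+T\xi_-+T\phi_k(V_\alpha/T)+T\phi_{k-1/2}(V_\beta/T).\tag{7}$$

**Theorem 1 (Dynamic Regret Bound):** Under Assumptions 1 and 2, Algorithm 1 satisfies

$$\mathcal R_T\le C\,\Psi\log^3T.$$

This holds simultaneously for all $k,\xi,V_\alpha,V_\beta$ and all comparators.

**Theorem 2 (Lower Bound):** Fix $k,\xi,V_\alpha,V_\beta$ and any measurable forecaster, which may know these values.

(i) Some data and comparator satisfying Assumptions 1 and 2 give $\mathcal R_T\ge c\,\Psi/\log T$.

(ii) Suppose $\Psi\ge C_0$. There are a deterministic path satisfying Assumption 2 and initial values such that (1), driven by independent $N(0,1)$ noises, yields a Gaussian process with $\max_t\mathbb EY_t^2\le C$ and $\mathbb E\mathcal R_T\ge c\,\Psi$.

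In both parts, each $b_t$ has degree at most $k$ and inverse roots of modulus at most $1-\xi$.

The last sentence shows that $\Psi$ is also the minimax rate for class (a), with $k=q$, and for class (b), with $k=1$.

**Remark 1:** For a single budget $1\le V\le T$ and $\xi\ge0$, the rates up to logarithms are as follows.

| Drift | Critical margin $\xi_c$ | $\xi\ge\xi_c$ | $0\le\xi\le\xi_c$ |
|---|---|---|---|
| AR | $(V/T)^{2/(2k+3)}$ | $T^{1/3}V^{2/3}\xi^{-2k/3}$ | $T^{\frac{2k+1}{2k+3}}V^{\frac2{2k+3}}$ |
| MA | $(V/T)^{1/(k+1)}$ | $T^{1/3}V^{2/3}\xi^{-(2k-1)/3}$ | $T^{\frac k{k+1}}V^{\frac1{k+1}}$ |

The last column remains valid down to $\xi=-\xi_c$. Below that value the rate is $T|\xi|$.

**Remark 2:** Exponential smoothing with a time-varying gain in $[0,2]$ is the case $(p,d,q)=(0,1,1)$, $\xi=0$. Tracking the best gain sequence therefore costs $\widetilde\Theta(\sqrt{TV})$ for $1\le V\le T$. At $\xi=0$, ARIMA$(0,2,2)$ costs $\widetilde\Theta(T^{2/3}V^{1/3})$ and ARIMA$(1,d,1)$ costs $\widetilde\Theta(T^{3/5}V^{2/5})$.

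## IV. Proof of Theorem 1

The learner's total loss is at most $4T$. We may therefore assume that $T$ exceeds a suitable constant and that $\sum_{t=1}^T\epsilon_t^2\le4T$. The first lemma compares the learner with one expert; its proof is in Appendix A.

**Lemma 3:** On the interval of any expert,

$$\sum_{t=1}^n(Y_t-\hat Y_t)^2\le\tilde r^\top\Sigma^{-1}\tilde r+128\rho^2\operatorname{tr}M+8\log N.$$

Call $(h,n)$ *admissible* if one of the following holds:

$$\text{(L)}\ \ h\le\xi,\qquad\qquad\text{(S)}\ \ h\ge\xi_-\ \text{ and }\ n\le1/h.$$

In case (L) the margin limits the memory of the filter to about $1/h$. In case (S) the length of the interval does so.

Write $\|x\|_M^2=x^\top Mx$ and $\|x\|_*^2=x^\top M^{-1}x$. Lemmas 4 and 5 are proved in Appendix B.

**Lemma 4:** Let $(h,n)$ be admissible, and let the coefficients of $\bar b$ be within $\eta$ of those of some $b\in\mathcal B_k(\xi)$. Then, for $t\ge s$,

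$$|G_{ts}|\le Ch^{1-k}e^{-h(t-s)/(2q)}.$$

**Lemma 5:** We have $0\prec M\preceq I$ and $\operatorname{tr}M\le2qnh$. Under the hypotheses of Lemma 4, for all $\tau$, all $0\le j\le q$, and all $y\in\mathbb R^n$,

$$\|GP_\tau L^jy\|_*\le\Gamma\|y\|_M,\qquad\Gamma:=C_1h^{-k}\log^2T.\tag{8}$$

We take $C_1\ge1$. Since $M\preceq I$, we have $\|x\|_M\le\|x\|\le\|x\|_*$. Thus (8) bounds the strong norm of the output by the weak norm of the input. We use it to show that one expert matches a slowly drifting comparator.

**Lemma 6:** Let $(h,n)$ be admissible. Suppose that, within an interval of length $n$, the variation of $\alpha_t$ is at most $\rho\sqrt h/(4\Gamma)$ and that of $\beta_t$ is at most $\rho/(4\Gamma)$. Then some expert on this interval, with parameters $h$ and $\rho$, satisfies

$$\tilde r^\top\Sigma^{-1}\tilde r\le\sum_{t=1}^n\epsilon_t^2+3\rho^2nh.$$

*Proof:* We first freeze the model. Let $\epsilon=(\epsilon_t)_{t=1}^n$ and

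$$w=Y-\sum_i\mathrm{diag}(\alpha_t^i)Y^{(i)}-\epsilon-\sum_j\mathrm{diag}(\beta_t^j)L^j\epsilon.$$

By (1), $w$ vanishes after its first $q$ entries. Those entries are $O(\sqrt T)$, because (2) gives $|\beta_t^j|\le3^q$. Round $\alpha_1,\beta_1,w$ to the grid to obtain $\bar\alpha,\bar\beta,\bar w$. Then

$$r=\epsilon+u+K\epsilon+u_0,$$

where

$$u=G\sum_i\mathrm{diag}(\alpha_t^i-\bar\alpha^i)Y^{(i)},\quad K=G\sum_j\mathrm{diag}(\beta_t^j-\bar\beta^j)L^j,\quad u_0=G(w-\bar w).$$

We next replace the drift by random jumps. Choose grid points $d_\beta\in[\rho/(2\Gamma),\rho/\Gamma]$ and $d_\alpha\in[\rho\sqrt h/(2\Gamma),\rho\sqrt h/\Gamma]$. Writing $\beta_t-\bar\beta$ as a sum of increments expresses $K$ as a linear combination of the matrices $GP_\tau L^j$. The absolute coefficients sum to at most $q\eta+\rho/(4\Gamma)\le d_\beta$. Hence $K=\mathbb E\tilde K$ for a random matrix of the form $\tilde K=\pm d_\beta GP_\tau L^j$. In the same way, $u=\mathbb E\tilde u$ for a random vector $\tilde u=\pm d_\alpha GP_\sigma Y^{(i)}$.

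Each outcome defines an expert, and all these experts share the same $M$. By (4), $\tilde r=\epsilon+D+R$, where

$$D=(u-\tilde u)+(K-\tilde K)\epsilon,\qquad R=u_0-\tilde K(u+K\epsilon+u_0).$$

Put $a=\|\epsilon\|_M$ and $s=\sqrt{nh}$. From (8) and $\|Y^{(i)}\|\le\sqrt n$, we get

$$\|\tilde Ky\|_*\le\rho\|y\|_M,\qquad\|\tilde u\|_*\le\rho s,\qquad\|u_0\|_*\le\Gamma\sqrt q\,\eta\le\rho^2s/2.$$

The last step uses $h\ge1/T$, $\rho\ge1/(4T)$, and large $T$. By convexity, the first two bounds also hold for $K$ and $u$. Consequently,

$$\mathbb ED=0,\qquad\mathbb E\|D\|^2\le\rho^2(a+s)^2,\qquad\|R\|_*\le2\rho^2(a+s).\tag{9}$$

It remains to remove the dependence on $a$. We use the identity

$$\tilde r^\top\Sigma^{-1}\tilde r=\min_x\Big\{\|\tilde r-x\|^2+\frac{\|x\|_*^2}{32\rho^2}\Big\}$$

and choose $x=R+8\rho^2M\epsilon$. Since $M^2\preceq M$ and $8\rho^2\le1$, (9) gives

$$\mathbb E\|\tilde r-x\|^2=\|\epsilon-8\rho^2M\epsilon\|^2+\mathbb E\|D\|^2\le\|\epsilon\|^2-8\rho^2a^2+\rho^2(a+s)^2.$$

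Since $\|M\epsilon\|_*=a$, it also gives

$$\frac{\|x\|_*^2}{32\rho^2}\le\frac{\rho^2(a+s)^2}4+4\rho^2a^2.$$

Adding the two bounds yields

$$\mathbb E\big[\tilde r^\top\Sigma^{-1}\tilde r\big]\le\|\epsilon\|^2-4\rho^2a^2+\tfrac54\rho^2(a+s)^2\le\|\epsilon\|^2+3\rho^2s^2.$$

At least one outcome does as well as the mean. ∎

This proof explains the gap between AR and MA drift. MA drift acts on the comparator's own errors. If these concentrate in the directions that $G$ amplifies, then $a$ is large, and the learner gains the term $4\rho^2a^2$ by predicting them. AR drift acts on the observations, which can lie in those directions at no cost to the comparator.

We now assemble the bound. Split $\{1,\dots,T\}$ greedily into maximal intervals that satisfy the two variation conditions of Lemma 6. In case (S), also cap their length at $1/h$. Define

$$W(h)=V_\alpha h^{-k-1/2}+V_\beta h^{-k}.$$

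A cut forced by variation can be charged to the increments inside the interval and the one that follows it. These charges are disjoint. Hence there are at most $1+CW(h)\rho^{-1}\log^2T$ intervals, plus at most $Th$ more in case (S). Summing Lemmas 3, 5, and 6 over the intervals gives

$$\mathcal R_T\le C\log^3T\,\Big(1+\rho^2Th+\frac{W(h)}\rho+Th\,\mathbf 1_{\rm(S)}\Big).\tag{10}$$

Let

$$h_*=\max\big\{(V_\alpha/T)^{2/(2k+3)},\ (V_\beta/T)^{1/(k+1)}\big\}.$$

Then $W(h)\le2Th$ for $h\ge h_*$. If $h_*\ge1$, then $\Psi\ge T$ and the theorem is trivial. Otherwise there are two cases.

*Case 1: $\xi\le\max(h_*,1/T)$.* Put $h_1=\max(h_*,1/T,\xi_-)$. Use (S) with $h=1/\lfloor1/h_1\rfloor\in[h_1,2h_1]$ and $\rho=1/4$. Then (10) is at most $CTh_1\log^3T$. We claim that $Th_1\le\Psi$. This is clear if $h_1$ equals $1/T$ or $\xi_-$. If $h_1=h_*$, then $\xi\le h_*$, and the budget attaining $h_*$ has $\phi_\nu=h_*$.

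*Case 2: $\xi>\max(h_*,1/T)$.* Use (L) with $h=1/\lceil1/\xi\rceil\in[\xi/2,\xi]$. Put

$$y=\max\big\{(W(\xi)/(2T\xi))^{1/3},\ 1/T\big\}\le1,$$

and take $4\rho=1/\lfloor1/y\rfloor\in[y,2y]$. The bracket in (10) is at most

$$C\big(1+(T\xi)^{1/3}W(\xi)^{2/3}\big)\le C\Big(1+T\Big(\frac{V_\alpha}{T\xi^k}\Big)^{2/3}+T\Big(\frac{V_\beta}{T\xi^{k-1/2}}\Big)^{2/3}\Big).$$

Since $\xi>h_*$, the right-hand side equals $C\Psi$. This proves Theorem 1. ∎

## V. Proof of Theorem 2

We prove (ii) first. If $C_0$ is large, one of the last three terms of (7) is at least $\Psi/4$. It suffices to treat that term.

### A. Noninvertible Models

This case is classical. Let $\xi<0$, $\lambda=1-\xi$, and $Y_t=\epsilon_t-\lambda\epsilon_{t-1}$, with $\epsilon_0,\dots,\epsilon_T$ independent $N(0,1)$ and the initial observations zero. This process has the same law as $\lambda\epsilon_t-\epsilon_{t-1}$. Every forecast therefore has mean squared error at least $\lambda^2$, and

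$$\mathbb E\mathcal R_T\ge T(\lambda^2-1)\ge2T\xi_-.$$

### B. Drifting Models

Let $J_1,\dots,J_m$ be disjoint time intervals. Consider models indexed by $\omega\in\{\pm1\}^m$, with independent $N(0,1)$ noises and common deterministic initial values. The coefficients depend only on $\omega_l$ during $J_l$, and they do not depend on $\omega$ outside these intervals.

Let $f_t^\omega$ be the conditional mean of $Y_t$ in model $\omega$, viewed as a function of the past observations. Let $\omega^l$ be $\omega$ with its $l$th sign reversed, and put

$$\Delta_{\omega,l}=\mathbb E_\omega\sum_{t\in J_l}\big(f_t^\omega-f_t^{\omega^l}\big)^2.$$

**Lemma 7:** If $\Delta\le\Delta_{\omega,l}\le1/36$ for all $\omega,l$, then every forecaster has $\max_\omega\mathbb E_\omega\mathcal R_T\ge m\Delta/8$.

Let $(\nu,V)$ be either $(k,V_\alpha)$ or $(k-\frac12,V_\beta)$. Put $v=V/T$ and $\phi=\phi_\nu(v)$, and suppose that $T\phi\ge C_0/4$. Set

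$$h=\min\big\{1,\max(2\xi,v^{2/(2\nu+3)})\big\},\qquad n=\lceil4/\phi\rceil,\qquad\delta=c_0h^\nu/\sqrt n,$$

where $c_0>0$ is a small constant. The definition of $\phi$ gives

$$h\ge2\xi,\qquad nh\ge4,\qquad\phi^{3/2}h^\nu\le2^\nu v.\tag{11}$$

Starting at time $k+1$, place $m=\lfloor(T-k)/(2n)\rfloor\ge cT\phi$ consecutive intervals of length $2n$. Let $\theta_t$ equal $\omega_l\delta$ on the first half of $J_l$, equal $-\omega_l\delta$ on the second half, and vanish elsewhere. By (11), its variation is at most $4m\delta\le Cc_0V$.

Let $b(z)=(1-(1-h)z)^k$. The two families are

$$\text{MA drift:}\qquad b_t(z)=b(z)+\theta_tz^k,\qquad\alpha_t=0;\tag{12}$$

$$\text{AR drift:}\qquad b_t=b,\qquad\alpha_t^1=\exp(\theta_t-h^{2k}),\qquad Y_0=1.\tag{13}$$

All other coefficients and initial values are zero.

**Lemma 8:** For all sufficiently small $c_0$, both families satisfy Assumption 2, their inverse MA roots have modulus at most $1-\xi$, and

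$$\max_t\mathbb E_\omega Y_t^2\le C,\qquad c\,c_0^2\le\Delta_{\omega,l}\le Cc_0^2,$$

where $c$ and $C$ do not depend on $c_0$.

Lemmas 7 and 8 are proved in Appendix C. Fix $c_0$ with $Cc_0^2\le1/36$. The two lemmas then give $\max_\omega\mathbb E_\omega\mathcal R_T\ge cT\phi$, which proves (ii).

### C. Bounded Data

Suppose first that $\Psi<C_0$. Take $Y_1=\pm1$ and all other observations zero. The comparator with $\alpha_t=0$, $b_t(z)=1+z/2$, and $\epsilon_0=2Y_1$ has zero loss. One of the two signs gives $\mathcal R_T\ge1$.

Now let $\Psi\ge C_0$. Clipping a forecaster to $[-1,1]$ cannot increase its loss on bounded data, so assume that it is clipped. Let it predict zero once an observation has left $[-1,1]$. Apply (ii) after dividing the data and noises by $B=C\sqrt{\log T}$. This gives expected regret at least $c\Psi/B^2$.

For a suitable constant in $B$, Gaussian tails show that Assumption 1 fails with probability at most $T^{-4}$. The regret is at most $\sum_t(1+|Y_t|/B)^2$, which has second moment $O(T^2)$. By Cauchy–Schwarz, the failure event contributes at most $C/T$ to the expectation. After increasing $C_0$ if necessary, some realization satisfies Assumption 1 and has regret at least $c\Psi/\log T$. This proves (i). ∎

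**Remark 3:** The coefficient in (13) can slightly exceed one, whereas [2] requires $|\alpha_t^i|\le1$. For $k=1$ and $p,q\ge2$, add one half of the model equation at time $t-1$ to the equation at time $t$, with $\alpha_0^1=\alpha_1^1$ and $Y_{-1}=1/\alpha_0^1$. The process is unchanged. Its AR coefficients become $(\alpha_t^1-\frac12,\frac12\alpha_{t-1}^1)\in[-1,1]^2$, and their variation grows by a factor of at most $3/2$. Its MA coefficients have $\ell_1$ norm $|h-\frac12|+\frac{1-h}2\le1-\xi$. The lower bound thus holds in exactly the coefficient class of [2].

## VI. Concluding Remarks

The minimax dynamic regret of ARIMA prediction is (7), up to logarithmic factors. With a fixed invertibility margin, the rate is the same as in online linear regression. Inside a critical window around the unit circle, the multiplicity of the MA roots sets the exponent, and AR and MA drift have different costs.

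Our bounds differ by a factor $\log^4T$, and we have not optimized their dependence on $p$ and $q$. Algorithm 1 uses $T^{O(q(p+q))}$ experts, so it shows that the rate is attainable but is not a practical method. Finding a fast algorithm with the same guarantee remains open. So does the rate for other exp-concave losses, since the cancellation in Lemma 6 relies on the squared loss.

## Appendix

### A. Proof of Lemma 3

The function $x\mapsto e^{-(y-x)^2/8}$ is concave where $|y-x|\le2$. By Jensen's inequality, the total weight in Algorithm 1 never increases. Each weight is therefore at most $N$. Taking logarithms shows that, on the interval of an expert, the learner's loss exceeds that of the expert by at most $8\log N$.

Let $\iota=F^{-1}\tilde r$, and let $x^\top$ be row $t$ of $F^{-1}$. Then $s_t=x^\top\Sigma x\ge1$, because $x_t=1$ and $\Sigma\succeq I$. The expert's loss $\ell_t$ is at most $\min(4,\iota_t^2)$, so

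$$\ell_t=\frac{\ell_t}{s_t}+\ell_t\Big(1-\frac1{s_t}\Big)\le\frac{\iota_t^2}{s_t}+4\log s_t.$$

The right-hand sides sum to $\tilde r^\top\Sigma^{-1}\tilde r+4\log\det\Sigma$. Finally, $\log\det\Sigma\le32\rho^2\operatorname{tr}M$. ∎

### B. Proofs of Lemma 4 and Lemma 5

*Proof of Lemma 4:* Let $f$ be one of the $k$ factors of $b$. It has degree at most $q$.

In case (L), put $R=e^{h/q}$. The maximum principle, applied to $z^q(f(1/z)-1)$, gives $|f-1|\le(1-\xi)R^q\le(1-h)e^h<1$ on $|z|\le R$. In case (S), put $R=e^{-h}$. The Schwarz lemma gives $|f-1|\le(1+h)e^{-h}<1$ on $|z|\le R$.

In either case, $2/f-1$ has positive real part on this disc and equals one at zero. Carathéodory's lemma [19, Ch. 2] states that a holomorphic function on the unit disc with these two properties has Taylor coefficients of modulus at most two. Hence the $j$th coefficient of $1/f$ has modulus at most $R^{-j}$. Multiplying the $k$ series, the coefficients of $1/b$ satisfy

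$$|g_j|\le(j+1)^{k-1}R^{-j}.$$

Define $\mathcal N(g)=\max_{j<n}|g_j|e^{hj/(2q)}$. Then $\mathcal N(g)\le Ch^{1-k}$. In case (L) this follows from $(j+1)^{k-1}e^{-hj/(2q)}\le Ch^{1-k}$, and in case (S) from $j+1\le1/h$.

Let $\bar g_j$ be the coefficients of $1/\bar b$. The identity $1/\bar b=1/b+(b-\bar b)/(b\bar b)$ gives

$$\mathcal N(\bar g)\le\mathcal N(g)+2nq\eta\,\mathcal N(g)\,\mathcal N(\bar g).$$

For large $T$ we have $2nq\eta\,\mathcal N(g)\le CT^{-3}\le1/2$, so $\mathcal N(\bar g)\le2\mathcal N(g)$. Since $G_{ts}=\bar g_{t-s}$, the lemma follows. ∎

*Proof of Lemma 5:* The columns used to define $\Pi_J$ satisfy on $J$ the order-$q$ recurrence given by $\bar b$. They are determined by their first $q$ entries in $J$. Likewise, the rows are determined by their last $q$ entries in $J$. Hence $\operatorname{rank}\Pi_J\le2q$.

The intervals of one level are disjoint, and their lengths sum to $n$. It follows that $M_0\preceq\Lambda I$ and $\operatorname{tr}M_0\le2q\Lambda nh$. Level zero gives $M_0\succeq hI$. The first two claims now follow from (5).

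To prove (8), we partition the triangle $\{(t,s):\tau\le s\le t\le n\}$ into dyadic rectangles $J\times J'$ with $\max J'\le\min J$. First take the diagonal cells. Every remaining pair $s<t$ is separated by exactly one pair of dyadic siblings, with $s$ in the left sibling and $t$ in the right sibling $J$. At level $\ell\le\Lambda-2$, the part of the left sibling in $[\tau,n]$ is a disjoint union of at most $\ell+1$ dyadic intervals $J'$. Take the corresponding rectangles.

In this partition, each dyadic interval occurs at most $\Lambda$ times as $J$. It also occurs at most $\Lambda$ times as $J'$: at most once for each level of siblings, and at most once on the diagonal.

Let $G_{JJ'}$ be $G$ with its entries outside $J\times J'$ set to zero. The definition of the projections gives $G_{JJ'}=\Pi_JG_{JJ'}\Pi_{J'}$. On this rectangle, $t-s\ge(t-\min J)+(\max J'-s)$. Lemma 4 therefore yields

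$$\|G_{JJ'}\|_F^2\le Ch^{2-2k}\min(|J|,1/h)\min(|J'|,1/h)=Ch^{-2k}\mu_J\mu_{J'}.$$

Summing over the rectangles and applying Cauchy–Schwarz,

$$|x^\top GP_\tau y|\le Ch^{-k}\sum_{J\times J'}\sqrt{\mu_J\mu_{J'}}\,\|\Pi_Jx\|\,\|\Pi_{J'}y\|\le Ch^{-k}\Lambda\,\|x\|_{M_0}\|y\|_{M_0}.$$

By (5), $\|L^jy\|_{M_0}^2\le(q+1)\Lambda\|y\|_M^2$ for $0\le j\le q$. Hence

$$|x^\top GP_\tau L^jy|\le Ch^{-k}\Lambda^2\|x\|_M\|y\|_M.$$

Taking the supremum over $\|x\|_M\le1$ proves (8). ∎

### C. Proofs of Lemma 7 and Lemma 8

*Proof of Lemma 7:* Since $\epsilon_t$ is centered and independent of the past,

$$\mathbb E_\omega\mathcal R_T=\sum_t\mathbb E_\omega(\hat Y_t-f_t^\omega)^2.$$

Fix $\omega$ and $l$. Let $P$ and $P'$ be the laws of the observations up to the end of $J_l$ under $\omega$ and $\omega^l$. The two conditional means agree before $J_l$, so $\mathrm{KL}(P\|P')=\Delta_{\omega,l}/2$. Pinsker's inequality bounds the total variation distance by $1/12$.

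Put $Q=\sum_{t\in J_l}(f_t^\omega-f_t^{\omega^l})^2$. Each difference is Gaussian under $P$, so Minkowski's inequality gives $\mathbb E_PQ^2\le3\Delta_{\omega,l}^2$. By Cauchy–Schwarz,

$$\int Q\,d(P\wedge P')\ge\Delta_{\omega,l}-\sqrt{3\Delta_{\omega,l}^2/12}\ge\Delta/2.$$

The excess risks on $J_l$ under $P$ and $P'$ sum to at least half of this integral, hence to at least $\Delta/4$. Averaging over $\omega$ and summing over $l$ proves the lemma. ∎

*Proof of Lemma 8:* The variation budgets hold for small $c_0$. The coefficients of $1/b$ are $g_j=\binom{j+k-1}{k-1}(1-h)^j\ge0$, with $g_0=1$. They satisfy

$$\sum_jg_j=h^{-k},\qquad\sum_{j\le1/h}g_j\ge ch^{-k},\qquad ch^{1-2k}\le\sum_{j\le1/h}g_j^2\le\sum_jg_j^2\le Ch^{1-2k}.\tag{14}$$

For the second bound, use $(1-h)^{1/h}\ge1/4$ if $h\le1/2$, and $g_0=1$ otherwise. The remaining bounds follow from Cauchy–Schwarz and $\max_jg_j\le Ch^{1-k}$.

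On an interval $J_l$, let $G=b(L)^{-1}$, now of size $2n$. Then $\|G\|\le h^{-k}$ and $\|G\|_F^2\asymp nh^{1-2k}$. Generate the data from model $\omega$, and let $\epsilon'_t$ be the errors of model $\omega^l$ on these data. The differences $D_t=\epsilon'_t-\epsilon_t=f_t^\omega-f_t^{\omega^l}$ vanish before $J_l$.

*MA drift.* By (11), $\delta\le c_0h^k$. The inverse roots $x$ of (12) solve $(x-1+h)^k=-\theta_t$. If $c_0\le2^{-k}$, then $|x|\le1-h/2\le1-\xi$. The coefficients are bounded, so $\mathbb EY_t^2\le C$.

Subtracting the two model equations on $J_l$ gives

$$\big(b(L)-\mathrm{diag}(\theta_t)L^k\big)D=(2\theta_t\epsilon_{t-k})_{t\in J_l}.$$

The right-hand side has covariance $4\delta^2I$, because $t>k$. Therefore

$$\Delta_{\omega,l}=4\delta^2\big\|(I-G\,\mathrm{diag}(\theta_t)L^k)^{-1}G\big\|_F^2.$$

Since $\delta\|G\|\le1/2$, this is of order $\delta^2\|G\|_F^2\asymp c_0^2$.

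*AR drift.* The inverse MA roots equal $1-h$, and $0<\alpha_t^1\le3/2$ for small $c_0$. Put $\kappa=h^{2k}$ and $\Phi(t,s)=\prod_{s<i\le t}\alpha_i^1$. The perturbation sums to zero on each $J_l$. Its sum over any $\ell$ consecutive times thus has modulus at most

$$\delta\min(\ell,2n)\le c_0\sqrt{2\kappa\ell}\le\kappa\ell/2+1.$$

It follows that

$$e^{-1-3\kappa(t-s)/2}\le\Phi(t,s)\le e^{1-\kappa(t-s)/2}.\tag{15}$$

Write $b(z)=\sum_{j=0}^k\beta^jz^j$, with $\beta^0=1$. Solving (1) gives

$$Y_t=\Phi(t,0)+\sum_{s=1}^t\psi_{t,s}\epsilon_s,\qquad\psi_{t,s}=\sum_{j=0}^{\min(k,t-s)}\beta^j\,\Phi(t,s+j).$$

All $\psi_{t,s}$ are bounded, and $\psi_{t,t}=1$. We have $b(1)=h^k$, and $\Phi(s+j,s)^{-1}=1+O(\kappa+\delta)$ for $j\le k$. Since $\kappa+\delta\le2h^{k+1/2}$,

$$\psi_{t,s}=h^k\Phi(t,s)\big(1+O(\sqrt h)\big)\qquad\text{for }s\le t-k.\tag{16}$$

Together, (15) and (16) give $\mathbb EY_t^2\le C+C\kappa\sum_{\ell\ge0}e^{-\kappa\ell}\le C$.

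Let $t_0=\min J_l$. Subtracting the two model equations gives

$$D_t=2e^{-\kappa}\sum_{j=0}^{t-t_0}g_j\sinh(\theta_{t-j})\,Y_{t-j-1}.$$

Hence $\Delta_{\omega,l}\le C\|G\|^2\delta^2n\le Cc_0^2$.

For the lower bound, consider the times in the first half of $J_l$ with $t-t_0\ge1/h$. There are at least $n/2$ of them. At these times,

$$|D_t|\ge c\delta|S_t|,\qquad S_t=\sum_{j=0}^{t-t_0}g_jY_{t-j-1}.$$

It suffices to show that $\mathbb ES_t^2\ge ch^{-2k}$. Let $h_0$ be a small constant. If $h\ge h_0$, the claim holds because $\epsilon_{t-1}$ has coefficient one in $S_t$.

Suppose $h<h_0$. Split $Y_t=Y'_t+Y''_t$, where $Y''_t=\sum_{s>t-k}\psi_{t,s}\epsilon_s$, and split $S_t=S'_t+S''_t$ accordingly. The variable $S''_t$ consists of $k$ sums, each over distinct independent noises with coefficients $O(g_j)$. By (14), $\mathbb E(S''_t)^2\le Ch^{1-2k}$.

For small $h_0$, the last factor in (16) is at least $1/2$. For $k\le t\le t'$, (15) then gives

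$$\mathbb E[Y'_tY'_{t'}]\ge c\,\Phi(t',t)\Big(e^{-3\kappa t}+\kappa\sum_{\ell=k}^{t-1}e^{-3\kappa\ell}\Big)\ge c\,\Phi(t',t).$$

These moments are all positive. They are at least $c$ when $t'-t\le1/h$, because $\kappa\le h$. Therefore

$$\mathbb E(S'_t)^2\ge c\Big(\sum_{j\le1/h}g_j\Big)^2\ge ch^{-2k}.$$

For small $h_0$, the triangle inequality in $L^2$ gives $\mathbb ES_t^2\ge ch^{-2k}$. Thus $\Delta_{\omega,l}\ge cn\delta^2h^{-2k}=c\,c_0^2$. ∎
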